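# Efficient Test Inversion Using Quantile Regression under Arbitrary Adaptive Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for complex models are often built by inverting a test through costly simulation. Fisher, Schweiger and Rosset proposed finding the endpoint by quantile regression. They derived its asymptotic variance for a regular, non-random design centered at the unknown endpoint, assuming a constant density at the quantile. We show that the fitted quantile at the density-weighted center of mass is asymptotically normal under every fixed design. For a Lipschitz density and errors with more than two moments, the same holds under every adaptive design, and the exponent two is sharp. We then prove that their adaptive algorithm, exactly as published, attains the variance of the ideal design, even with Cauchy errors. Finally, we find the smallest variance available to any regular adaptive procedure when the density is not constant, and attain it. It can be smaller than the Robbins–Monro variance by an arbitrarily large factor.

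## 1. Introduction

In many scientific models the distribution of an estimator can be explored only by simulation, and each simulation is expensive. Coalescent models in population genetics are a typical example. A confidence interval can still be obtained by test inversion [Carpenter, 1999]: its endpoint $U$ is the parameter value at which the $\tau$ quantile of the estimator equals the observed estimate. The traditional way to search for $U$ is the Robbins–Monro (RM) process [Garthwaite and Buckland, 1992].

Fisher, Schweiger and Rosset [2016], henceforth FSR, proposed fitting a quantile regression line to all the simulations and solving for $U$. Their main result, Proposition 1, assumes that the quantile is linear with slope $\beta_1$, that the density at the quantile is a constant $c$, and that the design is non-random and regular. The best such design is then centered at $U$, and gives

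$$
\sqrt n(\hat U-U)\xrightarrow{d}N\left(0,\frac{\tau(1-\tau)}{c^2\beta_1^2}\right). \tag{1.1}
$$

Since $U$ is unknown, FSR suggested an adaptive quantile regression (AQR) algorithm that keeps centering the design at the current estimate. Their proposition does not cover it. The AQR design depends on past responses, is unbounded, and is not known to stabilize.

In this paper we strengthen (1.1) in three ways. First, we remove the regularity of the design and the constant density, and give a finite-sample expansion for arbitrary adaptive designs (Propositions 1–3). Second, we prove that AQR itself satisfies (1.1), with no truncation, step size or forced exploration (Proposition 4). Third, we replace optimality among fixed designs by optimality among all regular adaptive procedures, and attain the optimum for an unknown, non-constant density (Propositions 5 and 6). For adaptive designs we ask slightly more of the errors than FSR do: a Hölder continuous density near the quantile, and a tail condition.

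## 2. Why the Center of Mass?

We briefly discuss three families of earlier results, and what each leaves open.

The first is the asymptotic theory of quantile regression [Koenker and Bassett, 1978; Pollard, 1991; Knight, 1998; Koenker, 2005]. It requires every design point to have negligible leverage. The closest result to ours is that of Jurečková and Picek [2014]: for regular fixed designs, the fitted value at the design mean is asymptotically equivalent to the sample quantile of the errors.

The second concerns adaptively collected data. Normality is usually obtained by assuming that the design stabilizes [Lai and Wei, 1982], or by correcting or reweighting the estimator [Deshpande et al., 2018; Zhang et al., 2021]. Feedback from the fit to the design is a real difficulty. Sampling at the root of the current least squares line can even be inconsistent [Lai and Robbins, 1982].

The third consists of other root finders. Adaptive RM [Lai and Robbins, 1979, 1981], averaged RM [Polyak and Juditsky, 1992] and augmented sequential-test bisection [Yu et al., 2025] attain the RM variance without assuming linearity. In our setting this is the variance in (1.1), with the density evaluated at $U$. These methods rely on truncation, step sizes or a bracketing interval, and their theory does not apply to AQR. They also cannot profit from a larger density away from $U$.

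Our starting point is that a least squares line passes through the mean of the data, so its error at the center of mass does not depend on the design. Quantile regression has no such identity, but we show that it has an approximate one.

## 3. Methodology

Let $\hat\theta$ be the observed estimate, and let $Q(x)$ be the $\tau$ quantile of the estimator when the parameter equals $x$. The upper endpoint of a $1-\tau$ interval solves $Q(U)=\hat\theta$. We assume that $Q(x)=\beta_0+\beta_1x$, with $\beta_1>0$, on an interval $\mathcal X$ containing $U$ in its interior.

Simulation $i$ is run at $x_i\in\mathcal X$ and returns $Y_i=Q(x_i)+\varepsilon_i$. The point $x_i$ is *predictable*, that is, determined by the history $\mathcal F_{i-1}$, which may include randomization. Given $\mathcal F_{i-1}$, the error $\varepsilon_i$ has distribution function $G_{x_i}$. We always assume (A), and use (H) where stated.

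**(A)** Each $G_x$ is continuous, satisfies $G_x(0)=\tau$, and has a density $g_x$ on a fixed neighborhood of zero. The function $c(x)=g_x(0)$ is bounded away from zero and infinity, and $\sup_x|g_x(u)-c(x)|\to0$ as $u\to0$.

**(H)** On that neighborhood, $|g_x(u)-g_x(v)|\le L|u-v|^\gamma$ for all $x$, where $0<\gamma\le1$.

We write $\bar F(u)=\sup_xP_x(|\varepsilon|>u)$ and $\psi_i=\tau-1\{\varepsilon_i\le0\}$. Under every design the $\psi_i$ are i.i.d., with mean zero and variance $\tau(1-\tau)$. With $c_i=c(x_i)$, define

$$
\bar c_n=\frac1n\sum_{i\le n}c_i,\qquad
\tilde x_n=\frac{\sum_{i\le n}c_ix_i}{\sum_{i\le n}c_i},\qquad
V_n=\sum_{i\le n}(x_i-\bar x_n)^2 .
$$

Here $\bar x_n$ is the ordinary mean, which equals $\tilde x_n$ when $c$ is constant. Unless we say otherwise, constants depend only on $\tau$ and the bounds in (A) and (H).

### 3.1 Quantile regression

Let $\hat Q_n(x)=\hat\beta_0+\hat\beta_1x$ be any line minimizing $\sum_{i\le n}\rho_\tau(Y_i-\hat Q_n(x_i))$, where $\rho_\tau(u)=u(\tau-1\{u<0\})$. Let $U_n$ solve $\hat Q_n(U_n)=\hat\theta$. Denote the error of the line by $\ell_n=\hat Q_n-Q$, and its slope by $b_n$. Then

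$$
(\beta_1+b_n)(U_n-U)=-\ell_n(\tilde x_n)+b_n(\tilde x_n-U),\qquad b_n^2V_n\le\sum_{i\le n}\ell_n(x_i)^2. \tag{3.1}
$$

Put $h(u)=\min(u^2,|u|)$ and $\tau_*=\min(\tau,1-\tau)$. Following Knight [1998], write

$$
\Delta_i(u)=\rho_\tau(\varepsilon_i-u)-\rho_\tau(\varepsilon_i)=\int_0^u(1\{\varepsilon_i\le v\}-\tau)\,dv .
$$

This function is 1-Lipschitz, and for given $u$ it takes values in an interval of length $|u|$. By (A) and the monotonicity of $G_x$, there is a $k_0>0$ such that

$$
E[\Delta_i(u)\mid\mathcal F_{i-1}]\ge k_0h(u),\qquad |G_x(u)-\tau|\le C\min(|u|,1). \tag{3.2}
$$

Comparing the integral with its value at $\varepsilon_i=0$ gives

$$
|\Delta_i(u)-\rho_\tau(-u)|\le\min(|u|,|\varepsilon_i|),\qquad\text{hence}\qquad \Delta_i(u)\ge\tau_*|u|-|\varepsilon_i|. \tag{3.3}
$$

Convexity of the loss, used as in Pollard [1991], and optimality of the intercept give

$$
\sum_{i\le n}\Delta_i(t\ell_n(x_i))\le0\quad(0\le t\le1), \tag{3.4}
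$$

$$
\#\{i\le n:\varepsilon_i<\ell_n(x_i)\}\le n\tau\le\#\{i\le n:\varepsilon_i\le\ell_n(x_i)\}. \tag{3.5}
$$

We need to control all lines at once, without knowing the scale of the design. The first lemma does this with a sequential cover, in the sense of Rakhlin et al. [2015]. Throughout, $N\ge2$ is a horizon and $\lambda=\log N$.

**Lemma 1.** *There is a set $\mathcal W$ of at most $25N^{15}$ predictable sequences with the following property. On every sample path, if $n\le N$ and $\ell$ is a line with $\max_{i\le n}|\ell(x_i)|\le N$, then some $w\in\mathcal W$ satisfies $\max_{i\le n}|w_i-\ell(x_i)|\le2N^{-2}$.*

*Proof.* For $a,b\in N^{-6}\mathbb Z\cap[-2N,2N]$ and $m\in\{2,\dots,N+1\}$, set

$$
w_i=a\quad(i<m),\qquad w_i=a+b\,\frac{x_i-x_1}{x_m-x_1}\quad(i\ge m),
$$

reading the ratio as zero if $x_m=x_1$. These sequences are predictable.

Given $\ell$, let $m$ be the first $i\le n$ with $|\ell(x_i)-\ell(x_1)|>N^{-2}$, or $N+1$ if there is none. Take $a$ within $N^{-6}$ of $\ell(x_1)$ and, if $m\le n$, take $b$ within $N^{-6}$ of $\ell(x_m)-\ell(x_1)$. For $i<m$ the error is at most $N^{-2}+N^{-6}$. For $m\le i\le n$ the ratio equals $(\ell(x_i)-\ell(x_1))/(\ell(x_m)-\ell(x_1))$, whose absolute value is at most $2N^3$. The error is then at most $N^{-6}(1+2N^3)\le2N^{-2}$. ∎

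The second lemma is a representation of the type introduced by Bahadur [1966]. We use Ville's inequality: a nonnegative supermartingale started at one ever exceeds $z$ with probability at most $1/z$.

**Lemma 2.** *Let $\varphi$ be a Lipschitz function with $|G_x(u)-\tau-c(x)u|\le\varphi(u)$ for all $x,u$, and let $1\le D\le N$. With probability at least $1-N^{-2}$, every fit with $n\le N$ and $\sum_{i\le n}h(\ell_n(x_i))\le D$ satisfies*

$$
\Big|n\bar c_n\ell_n(\tilde x_n)-\sum_{i\le n}\psi_i\Big|\le\sum_{i\le n}\varphi(\ell_n(x_i))+C\lambda^{1/2}(ND)^{1/4},
$$

*where $C$ also depends on the Lipschitz constant of $\varphi$.*

*Proof.* Let $\xi_i(u)=1\{\varepsilon_i\le u\}-1\{\varepsilon_i\le0\}-(G_{x_i}(u)-\tau)$. It is conditionally centered and bounded by one, and its conditional variance is at most $C\min(|u|,1)$. For $w\in\mathcal W$ put $w_i^\pm=w_i\pm3N^{-2}$, and let $t=\lambda^{1/2}(ND)^{-1/4}\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, Ville's inequality and a union bound show that, with probability at least $1-N^{-2}$,

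$$
\Big|\sum_{i\le n}\xi_i(w_i^\pm)\Big|\le Ct\sum_{i\le n}\min(|w_i^\pm|,1)+C\lambda/t\qquad\text{for all }n\le N,\ w\in\mathcal W .
$$

A fit as in the statement has $|\ell_n(x_i)|\le N$, so Lemma 1 supplies an approximation $w$. By Cauchy–Schwarz, $\sum\min(|w_i^\pm|,1)\le C\sqrt{ND}$. The right side above is therefore at most $C\lambda^{1/2}(ND)^{1/4}$.

Since $w_i^-<\ell_n(x_i)<w_i^+$, (3.5) gives

$$
\sum_{i\le n}\{G_{x_i}(w_i^-)-\tau+\xi_i(w_i^-)\}\le\sum_{i\le n}\psi_i\le\sum_{i\le n}\{G_{x_i}(w_i^+)-\tau+\xi_i(w_i^+)\}.
$$

Finally, $G_{x_i}(w_i^\pm)-\tau$ is within $\varphi(\ell_n(x_i))+CN^{-2}$ of $c_i\ell_n(x_i)$, and $\sum c_i\ell_n(x_i)=n\bar c_n\ell_n(\tilde x_n)$. ∎

### 3.2 Asymptotics for fixed designs

**Proposition 1.** *Suppose that $\bar F(u)\to0$ as $u\to\infty$. For every sequence of non-random designs,*

$$
\bar c_n\sqrt n\,\{\hat Q_n(\tilde x_n)-Q(\tilde x_n)\}\xrightarrow{d}N(0,\tau(1-\tau)). \tag{3.6}
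$$

*If also $V_n\to\infty$ and $n(\tilde x_n-U)^2/V_n\to0$, then*

$$
\bar c_n\beta_1\sqrt n\,(U_n-U)\xrightarrow{d}N(0,\tau(1-\tau)). \tag{3.7}
$$

*The condition on $\bar F$ is unnecessary if $\max_i(x_i-\bar x_n)^2/V_n\to0$.*

The limit (1.1) of FSR is the special case of constant $c$, vanishing leverage, $V_n$ of order $n$, and $\bar x_n\to U$.

*Proof.* We first show that $\sum\ell_n(x_i)^2=O_p(1)$. The vectors of values of lines at the design points form a Euclidean space of dimension at most two. For a unit vector $f$ in it and $r\ge1$, put

$$
Z(f)=\frac1r\sum_i\{\Delta_i(rf_i)-E\Delta_i(rf_i)\},\qquad m(f)=\frac{k_0}r\sum_ih(rf_i)\ge k_0 .
$$

By (3.2) and (3.4), it suffices to find $r$ for which $m+Z>0$ on the whole unit sphere with probability close to one.

By Hoeffding's inequality, $Z$ has sub-Gaussian increments in the Euclidean distance. Dudley's entropy bound gives, uniformly in $n$ and $r$,

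$$
E\sup_f|Z(f)|\le C,\qquad E\sup_{\|f-f'\|\le\delta}|Z(f)-Z(f')|\le C\sqrt\delta .
$$

For large $K$, the first bound disposes of the directions with $m(f)>K$. If the leverages vanish, then eventually $m\equiv k_0r$, and any $r>K/k_0$ leaves no other directions.

Otherwise, use $\bar F(u)\to0$. By (3.3), for each $\eta>0$ there is a $B$ with $\operatorname{Var}\Delta_i(u)\le\eta u^2+Bh(u)$ for all $u$. Thus $\operatorname{Var}Z(f)\le\eta+BK/(k_0r)$ on $\{m\le K\}$. Apply Chebyshev's inequality on a $\delta$-net of this set, of size $O(1/\delta)$. Choosing $\delta$ small, then $\eta$ small, then $r$ large gives $|Z|<k_0$ on the set with probability close to one, as required.

For every $\eta>0$, (A) allows $\varphi(u)=\eta|u|+C_\eta h(u)$ in Lemma 2. Take $N=n$ and $D=\log n$. Since $\sum|\ell_n(x_i)|=O_p(\sqrt n)$ and $\eta$ is arbitrary, $n\bar c_n\ell_n(\tilde x_n)=\sum\psi_i+o_p(\sqrt n)$. This proves (3.6). By (3.1), $b_n=O_p(V_n^{-1/2})$, and (3.7) follows. ∎

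### 3.3 Asymptotics for adaptive designs

Only one feature of an adaptive design enters our bound. Let $R_n=\max_{i\le n}x_i-\min_{i\le n}x_i$. Let $\Lambda_n$ be the number of distinct values of $\lfloor\log_2R_i\rfloor$ for $i\le n$, counting $-\infty$ as a value. Thus $\Lambda_n$ counts the scales visited by the range. A single jump, however large, adds at most one to it, so $\Lambda_n\le n$.

**Proposition 2.** *Assume (H). There are constants $C,N_0$ such that the following holds for every adaptive design. Let $N\ge N_0$, $\Lambda\ge1$ and $\lambda^2\le A\le\sqrt N$. With probability at least*

$$
1-N^{-1}-C\Lambda\lambda^4\,\bar F\big(A/(C\lambda^3)\big),
$$

*every fit with $n\le N$ and $\Lambda_n\le\Lambda$ satisfies*

$$
\max_{i\le n}|\ell_n(x_i)|\le A,\qquad b_n^2V_n\le CA^2\lambda, \tag{3.8}
$$

$$
\Big|n\bar c_n\ell_n(\tilde x_n)-\sum_{i\le n}\psi_i\Big|\le C\Big\{(NA)^{1/4}\lambda^{3/4}+N^{(1-\gamma)/2}(A\lambda)^{(1+\gamma)/2}\Big\}. \tag{3.9}
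$$

For example, with Gaussian errors we may take $\Lambda=N=n$ and $A=\log^4n$. The expansion of $\ell_n(\tilde x_n)$ then has the classical remainder $n^{-3/4}$, up to logarithms, uniformly over all adaptive designs.

*Proof.* The idea is that a large fitting error requires a large $|\varepsilon_i|$ at a point that was isolated when it was sampled, and there are few such points.

*Step 1: a lower bound on the loss.* Fix $B\ge1$ and put $t=4k_0/B$. For $|u|\le B$ we have $u^2\le Bh(u)$. Hoeffding's lemma and (3.2) give

$$
E[e^{-t\Delta_i(u)}\mid\mathcal F_{i-1}]\le e^{-tk_0h(u)+t^2u^2/8}\le e^{-tk_0h(u)/2}.
$$

By Ville's inequality and a union bound, with probability at least $1-N^{-2}$,

$$
\sum_{i\le n:\,|w_i|\le B}\Big\{\Delta_i(w_i)-\frac{k_0}2h(w_i)\Big\}\ge-C_1B\lambda\qquad\text{for all }n\le N,\ w\in\mathcal W. \tag{3.10}
$$

Put $\delta=\tau_*/(4C_1\lambda)$. For large $N_0$ we have $\delta<1/2$ and $\delta A\ge1$. We work on the event that (3.10) holds for the three values $B=2,\ \delta A,\ 2A$.

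Both $\Delta_i$ and $h$ are Lipschitz. Lemma 1 and (3.10) therefore show that, for $A'\in\{1,A\}$ and every line $\ell$,

$$
\max_{i\le n}|\ell(x_i)|\le A'\ \text{ and }\ \sum_{i\le n}\Delta_i(\ell(x_i))\le0\quad\Longrightarrow\quad\sum_{i\le n}h(\ell(x_i))\le C_2A'\lambda. \tag{3.11}
$$

*Step 2: isolated points.* Let $K=16C_2\lambda/\delta^2$, which is of order $\lambda^3$. Call $i$ *isolated* if at most $K$ indices $j\le i$ satisfy $|x_j-x_i|\le\delta R_i/8$.

Consider the indices $i\le N$ with $2^r\le R_i<2^{r+1}$. Their points lie in an interval of length at most $2^{r+1}$. Divide it into $\lceil16/\delta\rceil$ equal cells. Each cell contains at most $K$ isolated indices of this group, since the last of them counts all the others. There are also at most $K$ isolated indices with $R_i=0$.

Hence at most $C\Lambda\lambda^4$ indices are isolated and have $\Lambda_i\le\Lambda$. This property of $i$ is $\mathcal F_{i-1}$-measurable. So, outside an event of probability at most $C\Lambda\lambda^4\bar F(\tau_*A/(4K))$, all these indices satisfy

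$$
|\varepsilon_i|\le\tau_*A/(4K). \tag{3.12}
$$

*Step 3: the fit is bounded.* Suppose that $\Lambda_n\le\Lambda$ and $\max_{i\le n}|\ell_n(x_i)|>A$. Rescale $\ell_n$ to a line $f$ with $\max_{i\le n}|f(x_i)|=1$. By (3.4), both $f$ and $Af$ have nonpositive total loss. By (3.11), $\sum f(x_i)^2\le C_2\lambda$. Thus at most $K$ indices have $|f(x_j)|\ge\delta/4$.

Let $w\in\mathcal W$ approximate $Af$, and let $I=\{i\le n:|w_i|>\delta A\}$. For $i\in I$ we have $|f(x_i)|\ge\delta/2$, so $|I|\le K$. Moreover, $f$ changes by at most 2 across the range of the design. Every $j$ with $|x_j-x_i|\le\delta R_i/8$ therefore has $|f(x_j)|\ge\delta/4$. It follows that every $i\in I$ is isolated, and (3.12) gives $\sum_{i\in I}|\varepsilon_i|\le\tau_*A/4$.

The set $I$ contains an index with $|w_i|\ge A-1$. Apply (3.3) on $I$, and (3.10) with $B=\delta A$ on its complement:

$$
\frac2N\ge\sum_{i\le n}\Delta_i(w_i)\ge\tau_*(A-1)-\frac{\tau_*A}4-\frac{\tau_*A}4 .
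$$

This is impossible for large $N_0$, which proves the first part of (3.8).

*Step 4: the expansion.* Now (3.11) gives $\sum h(\ell_n(x_i))\le D$, where $D=C_2A\lambda$. Hence $\sum\ell_n(x_i)^2\le AD$, and (3.1) gives the second part of (3.8).

Under (H), Lemma 2 applies with $\varphi(u)=C\min(|u|^{1+\gamma},|u|)$. Splitting at $|u|=1$ and using Hölder's inequality,

$$
\sum_{i\le n}\varphi(\ell_n(x_i))\le C\{N^{(1-\gamma)/2}D^{(1+\gamma)/2}+D\}.
$$

Since $D\le N$, this proves (3.9). The three uses of (3.10) and the use of Lemma 2 fail with total probability at most $4N^{-2}\le N^{-1}$. ∎

The next result shows that the resulting balance between tails and scales has the correct exponent.

**Proposition 3.** *Assume (H) with $\gamma=1$, and $\bar F(u)=O(u^{-p})$ for some $p>0$.*

*(a) If $P(\Lambda_n\le n^q)\to1$ for some $0\le q<p/2$, then (3.6) holds. In particular, if $p>2$, it holds for every sequence of adaptive designs. If also $\tilde x_n-U=O_p(n^{-1/2})$ and $P(V_n\ge n^d)\to1$ for some $d>2q/p$, then (3.7) holds.*

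*(b) Let $p\le2$ and $\mathcal X=\mathbb R$, and let the errors have a common distribution with $\bar F(u)\asymp u^{-p}$. Then (3.6) fails for some adaptive designs with $\Lambda_n\le n^{p/2}$.*

*Proof.* For (a), apply Proposition 2 with $N=n$, $\Lambda=n^q$ and $A=n^a$, where $q/p<a<1/2$. The failure probability tends to zero, and the bound in (3.9) is $o(\sqrt n)$. For the last claim take also $2a<d$. Then $b_n\to0$ in probability, and (3.1) applies.

For (b), fix $z>0$ and set $x_1=0$. Sample at $e^n,e^{2n},\dots$ until an error exceeds $2z\sqrt n$ in absolute value, or until $\lfloor n^{p/2}\rfloor-1$ such trials have been made. Put all remaining points at zero. Let $x_*$ be the last trial point and $\varepsilon_*$ its error.

For large $n$ the other design points sum to less than $\tau_*x_*$. Optimality of the slope then forces $\ell_n(x_*)=\varepsilon_*$. By (3.3) and (3.4), $\tau_*\sum|\ell_n(x_i)|\le\sum|\varepsilon_i|$, which is at most $e^{n/2}$ with probability tending to one. On that event, $\ell_n(x_i)=\ell_n(0)+O(e^{-n/2})$ at every other design point.

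By (3.5), up to this error, $\ell_n(0)$ lies between two order statistics of the i.i.d. errors whose ranks are $n\tau+O(1)$. Thus $\sqrt n\,\ell_n(0)\xrightarrow{d}Z\sim N(0,\tau(1-\tau)/c^2)$, and

$$
\sqrt n\,\ell_n(\bar x_n)=\sqrt n\,\ell_n(0)+\varepsilon_*/\sqrt n+o_p(1).
$$

For some $k_1>0$ that does not depend on $z$, we obtain

$$
\liminf_nP(\sqrt n\,|\ell_n(\bar x_n)|>z/2)\ge1-e^{-k_1z^{-p}}-P(|Z|>z).
$$

For large $z$ this exceeds $P(|Z|>z/2)$, contradicting (3.6). ∎

### 3.4 The adaptive algorithm

We now turn to AQR, which is Algorithm 2 of FSR.

> **Algorithm 1. Adaptive quantile regression [FSR].**
>
> 1. Simulate at fixed points $x_1,\dots,x_s$, not all equal.
> 2. For $n=s,s+1,\dots$, fit $\hat Q_n$, compute $U_n$, and simulate at $x_{n+1}=(n+1)U_n-\sum_{i\le n}x_i$.

Any measurable choice of a minimizer with nonzero slope is allowed. One exists almost surely, because some minimizer passes through two observations with distinct design points, and the responses are almost surely distinct.

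**Proposition 4.** *Let $\mathcal X=\mathbb R$ and $c(x)\equiv c$. Assume (H) and $\bar F(u)=O((\log u)^{-7})$. For every starting design and every $0<\kappa<\min(1/4,\gamma/2)$, Algorithm 1 satisfies, almost surely, $\hat\beta_1\to\beta_1$ and*

$$
U_n-U=-\frac1{nc\beta_1}\sum_{i\le n}\psi_i+O(n^{-1/2-\kappa}). \tag{3.13}
$$

*In particular, $U_n$ is strongly consistent and has the limit (1.1).*

*Proof.* By affine changes of the parameter and the response, assume $U=\hat\theta=0$ and $Q(x)=x$. Constants may now depend on the starting design, and $N$ is taken large. Choose $\eta>0$ with $2\eta<\kappa$ and $\kappa+\eta<\min(1/4,\gamma/2)$. We work on the event of Proposition 2 with $A=N^\eta$ and $\Lambda=4\log_2N$. Its complement has probability $O(\lambda^{-2})$.

*Step 1: the design visits few scales.* We claim that $\Lambda_n\le\Lambda$ for all $n\le N$. While $R_n\le N^3$ we have $\Lambda_n\le3\log_2N+O(1)$, since $R_s>0$. Suppose the range first exceeds $N^3$ at time $m$. Then still $\Lambda_{m+1}\le3\log_2N+O(1)$.

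At any time $m\le n\le N$ with $\Lambda_n\le\Lambda$, (3.8) gives $|b_n|\le2A/N^3$, and so

$$
|U_n|=\frac{|\ell_n(0)|}{|1+b_n|}\le\frac{A+|b_nx_1|}{|1+b_n|}\le3A. \tag{3.14}
$$

Suppose inductively that $\Lambda_n\le\Lambda$, where $m+1\le n<N$. For $m+1\le i\le n$ we have $|x_{i+1}|=|(i+1)U_i-iU_{i-1}|\le6AN$. Therefore $R_{n+1}\le2R_{m+1}$, and $\Lambda_{n+1}\le\Lambda_{m+1}+1\le\Lambda$. This proves the claim, so (3.8) and (3.9) hold for all $n\le N$.

*Step 2: the design follows a random walk.* Write $T_n=\sum_{i\le n}x_i$, $W_n=c^{-1}\sum_{i\le n}\psi_i$ and $\zeta_n=\ell_n(x_{n+1})$. By construction $\bar x_{n+1}=U_n=-\ell_n(U_n)$. Multiplying by $n+1$ and using (3.9), we get for $s\le n<N$

$$
(n+1)U_n=T_{n+1}=-\sum_{i\le n+1}\ell_n(x_i)=-W_n-\zeta_n+O(N^{1/2-\kappa}). \tag{3.15}
$$

If $\Lambda_{n+1}=\Lambda_n$, then $R_{n+1}\le2R_n$, so $|\zeta_n|\le A+(2A/R_n)R_{n+1}\le5A$. Hence $T_{n+1}=-W_n+O(N^{1/2-\kappa})$ for all but at most $\Lambda$ of these values of $n$.

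*Step 3: the slope is learned.* Put $M=\lfloor N^{1-\kappa}\rfloor$, $J=\lfloor N/(5M)\rfloor$ and $\sigma^2=\tau(1-\tau)/c^2$. The increments $W_{(j+1)M}-W_{jM}$, $1\le j\le J$, are i.i.d. A standard normal variable exceeds one with probability greater than $0.15$. By the central limit theorem and Hoeffding's inequality, outside an event of probability exponentially small in $J$, at least $J/10$ increments exceed $\sigma\sqrt M$ and at least $J/10$ are below $-\sigma\sqrt M$.

Consider the disjoint blocks $x_{jM+2},\dots,x_{(j+1)M+1}$, all of which end before time $N/4$. By Step 2, for all but $2\Lambda$ blocks, the block sum is minus the corresponding increment, up to $o(\sqrt M)$. So at least $J/20$ block means exceed $\sigma/(2\sqrt M)$, and at least $J/20$ are below $-\sigma/(2\sqrt M)$.

Let $N/4\le n\le N$. Whatever the sign of $\bar x_n$, every block in one of these two groups contributes at least $\sigma^2/4$ to $V_n$. Thus $V_n\ge J\sigma^2/80$. By (3.8), uniformly over these $n$,

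$$
b_n^2=O(N^{2\eta-\kappa}\lambda)=o(1).
$$

*Step 4: the exceptional times.* Let $n_0=\lceil N/4\rceil$. Subtracting consecutive instances of (3.15) gives $|x_{n+1}|\le|\zeta_n|+|\zeta_{n-1}|+CN^{1/2-\kappa}$. For $n_0<n<N$ we have $|b_n|\le1/3$, so $|\zeta_n|\le A+|x_{n+1}-x_1|/3$. Together these yield

$$
|\zeta_n|\le\tfrac12|\zeta_{n-1}|+CN^{1/2-\kappa}.
$$

Since $|b_{n_0}|\le1/3$, the bound (3.14) holds at $n_0$, and (3.15) gives $|\zeta_{n_0}|\le N^2$. Hence $\zeta_n=O(N^{1/2-\kappa})$ for $N/3\le n<N$.

Substituting in (3.15) proves (3.13) on this range, outside an event of probability $O((\log N)^{-2})$. The Borel–Cantelli lemma along $N=2^k$ completes the proof. ∎

Step 3 explains why AQR needs no forced exploration. To keep its mean at the moving estimate, the design must reproduce the fluctuations of a random walk, and these spread it enough to identify the slope.

The proposition covers the normal, logistic and Cauchy location families. It also covers scale families on the log scale, such as the estimate of a normal standard deviation.

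## 4. Evaluation

We now compare quantile regression with all other ways of spending $n$ simulations. Define

$$
\varrho=\sup\{a(U):a\text{ is a line with }|a(x)|\le1/c(x)\text{ on }\mathcal X\},
$$

$$
v_*=\frac{\tau(1-\tau)\varrho^2}{\beta_1^2},\qquad v_{\rm RM}=\frac{\tau(1-\tau)}{c(U)^2\beta_1^2}.
$$

Clearly $v_*\le v_{\rm RM}$. The quantity $\varrho$ comes from the geometry of Elfving [1952]. For optimal fixed designs in quantile regression, see also Dette and Trampisch [2012].

As usual, we must exclude superefficiency. A *local sequence* is a sequence of linear quantile models, with endpoints $U^{(n)}$, that satisfy (A) and (H) with common constants and whose response densities relative to the true model are uniformly $1+O(n^{-1/2})$. A procedure is *regular with variance $v$* if $\sqrt n(\hat U-U^{(n)})\xrightarrow{d}N(0,v)$ along every local sequence. The following bound uses a standard two-point information argument.

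**Proposition 5.** *Assume (H). Every procedure that is regular with variance $v$, whatever its adaptive design and estimator, has $v\ge v_*$.*

*Proof.* Fix a line $a$ with $|a|\le1/c$ and $a(U)>0$. Let $\phi$ be a Lipschitz function on $[0,1]$ with integral zero, and suppose that $\Psi(y)=\int_0^y\phi$ is positive at $\tau$. Put

$$
y_x=G_x(a(x)/\sqrt n),\qquad t_x=(\tau-y_x)/\Psi(y_x),
$$

and multiply the law of the error at $x$ by the density $1+t_x\phi(G_x(\varepsilon))$. The new distribution function is $G_x+t_x\Psi(G_x)$, which equals $\tau$ at $a(x)/\sqrt n$. We obtain a local sequence with quantile line $Q+a/\sqrt n$, for which $\sqrt n(U^{(n)}-U)\to-a(U)/\beta_1$.

Uniformly in $x$, we have $\sqrt n|t_x|\le(1+o(1))/\Psi(\tau)$. Also, $G_x(\varepsilon)$ is uniform under the true model. By the chain rule, the Kullback–Leibler divergence of the true law of the whole experiment from the perturbed law is at most $\int\phi^2/(2\Psi(\tau)^2)+o(1)$.

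Under these two laws, $\sqrt n(\hat U-U)$ converges to $N(0,v)$ and to $N(-a(U)/\beta_1,v)$. Divergence cannot increase on passing to a statistic, and it is lower semicontinuous under weak convergence. Therefore $v>0$ and

$$
\frac{a(U)^2}{\beta_1^2v}\le\frac{\int\phi^2}{\Psi(\tau)^2}.
$$

Let $\phi$ tend in $L^2$ to $1\{y\le\tau\}-\tau$. The right side tends to $1/(\tau(1-\tau))$. Taking the supremum over $a$ finishes the proof. ∎

### 4.1 When the density is constant

Here $\varrho=1/c$, so $v_*$ is the variance in (1.1). Under the conditions of Proposition 4, AQR is also regular, and is therefore optimal among all regular adaptive procedures.

To verify regularity, note that along a local sequence the quantile line changes by $O(n^{-1/2})$ uniformly on $\mathbb R$. The change is thus a constant $d_n$, and $U^{(n)}=U-d_n/\beta_1$. The likelihood ratio of the experiment has second moment at most $(1+O(1/n))^n$, so (3.13) remains valid with remainder $o_p(n^{-1/2})$. The $\psi_i$ now have conditional means $cd_n+o(n^{-1/2})$ and conditional variances tending to $\tau(1-\tau)$, uniformly. The martingale central limit theorem gives the required limit.

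### 4.2 When the density is not constant

Now sampling near $U$ can be wasteful. We have $v_*<v_{\rm RM}$ whenever $1/c$ lies strictly above one of its chords at $U$. For example, let $\mathcal X=[-1,1]$, $U=0$ and $1/c(x)=1+K(1-x^2)$ with $K>0$. Then $\varrho=1$ and $v_{\rm RM}/v_*=(1+K)^2$. The following procedure obtains the full gain without knowing $c$.

> **Algorithm 2. Finding the endpoint with an estimated two-point design.**
>
> 1. Run $\lceil\sqrt n\rceil$ simulations at each of $\lceil\log n\rceil+1$ equally spaced points of $\mathcal X$, including its ends. Compute the sample $\tau$ quantile at each point.
> 2. Let $\check U$ be the endpoint given by the line through the two outermost sample quantiles. Let $\hat c(y)$ be the fraction of responses at $y$ within $n^{-1/8}$ of their sample quantile, divided by $2n^{-1/8}$.
> 3. Choose distinct grid points $y,z$ minimizing $\hat p_{yz}+\hat p_{zy}$, where
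> $$\hat p_{yz}=\frac{|z-\check U|}{|z-y|\,\hat c(y)}+\frac1{\log n}.$$
> 4. Divide the remaining simulations between $y$ and $z$ in the ratio $\hat p_{yz}:\hat p_{zy}$, up to rounding.
> 5. Return the point $\hat U$ at which the line through the two new sample quantiles equals $\hat\theta$.

**Proposition 6.** *Assume (H), with $\mathcal X$ compact and $c$ continuous. Then Algorithm 2 is regular with variance $v_*$.*

*Proof.* Put $p_{yz}=|z-U|/(|z-y|c(y))$. We first recall Elfving's argument that

$$
\min_{y\ne z}(p_{yz}+p_{zy})=\varrho. \tag{4.1}
$$

Expressing $a(U)$ through $a(y)$ and $a(z)$ shows that each sum is at least $\varrho$. Conversely, choose $r>0$ so that $(1,U)/r$ is on the boundary of the convex hull of $\{\pm c(x)(1,x):x\in\mathcal X\}$. A supporting line there gives an admissible $a$ with $a(U)=r$, so $r\le\varrho$.

The boundary point is a convex combination of two generators. Hence $(1,U)=\mu_1(1,y)+\mu_2(1,z)$, with $|\mu_1|/c(y)+|\mu_2|/c(z)=r$. If $y\ne z$, this proves (4.1). If $y=z$, then $y=U$ and $r\ge1/c(U)$, and pairing $U$ with any other point proves it.

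By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability tending to one all pilot empirical distribution functions are within $n^{-1/4}\log n$ of their targets. On this event the pilot quantiles and $\check U$ have errors $O(n^{-1/4}\log n)$, and $\hat c$ has error $O(n^{-\gamma/8}\log n)$. The grid spacing is of order $1/\log n$. So, for large $n$ and all grid pairs,

$$
0\le\hat p_{yz}-p_{yz}\le2/\log n .
$$

By (4.1) and continuity, the chosen pair has $p_{yz}+p_{zy}\to\varrho$.

Condition on the pilot. The final sample sizes $n_y,n_z$ are at least of order $n/\log n$. The errors $e_y,e_z$ of the two sample quantiles are independent. By (A) and the Berry–Esseen bound for binomial counts, $c(y)\sqrt{n_y}\,e_y$ and $c(z)\sqrt{n_z}\,e_z$ converge to $N(0,\tau(1-\tau))$, uniformly over the possible choices. The fitted slope is therefore consistent, and

$$
\hat\beta_1(\hat U-U)=-\frac{z-U}{z-y}\,e_y-\frac{y-U}{y-z}\,e_z .
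$$

Finally,

$$
n\left(\frac{p_{yz}^2}{n_y}+\frac{p_{zy}^2}{n_z}\right)=(1+o(1))(\hat p_{yz}+\hat p_{zy})\left(\frac{p_{yz}^2}{\hat p_{yz}}+\frac{p_{zy}^2}{\hat p_{zy}}\right)\to\varrho^2,
$$

which gives the limit $N(0,v_*)$. Along a local sequence, $Q$ and $c$ converge uniformly and all these bounds hold with common constants. The same argument therefore proves regularity. ∎

### 4.3 When the linear model is false

The pilot in Algorithm 2 also provides a check of linearity. Reject linearity if some pilot quantile is more than $n^{-1/8}$ from the line through the outermost two, and in that case give the remaining $n-o(n)$ simulations to an efficient RM procedure.

Suppose that $Q$ is continuous and the errors satisfy (A) and (H). By the pilot bound above, the rejection probability tends to zero if $Q$ is linear and to one otherwise. The combined procedure therefore has variance $v_*$ in the first case, and inherits the RM limit in the second. This statement concerns each fixed model, and is not uniform over nearly linear ones.

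## 5. Discussion

We showed that the center of mass principle of FSR does not depend on a regular design. It holds for all fixed designs and, under a moment condition whose exponent is sharp, for all adaptive ones. As a consequence, their algorithm attains the variance of the ideal design that motivated it.

Our results concern limiting distributions and high-probability bounds. They do not control the mean squared error of AQR, which divides by an estimated slope, so they do not conflict with the sensitivity to outliers that FSR observed in small samples. They also exclude lattice estimators, including the Watterson estimator. Extensions to that case and to several covariates remain open here.

To conclude, AQR is asymptotically optimal as it stands when the quantile is linear and the density is constant. When the density varies, Algorithm 2 is optimal and can need far fewer simulations than stochastic approximation.
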